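\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{\mathrm{d}}
\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\sA{\mathscr{A}}
\def\sF{\mathscr{F}}
\def\sO{\mathscr{O}}
\def\sP{\mathscr{P}}
\newcommand{\var}[1]{{\updownarrow}#1{\updownarrow}}
\allowdisplaybreaks

\title{\bf Sharp uniqueness criteria for multivalued stochastic differential equations with oblique subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $\dif x+H(x)\partial\Pi(x)\dif t\ni f\dif t+g\dif B$, where $\Pi$ is convex, the symmetric matrix $H$ is bounded, Lipschitz and uniformly positive definite, and the noise may be degenerate. Let $\omega$ be a concave modulus of continuity. Pathwise uniqueness holds in every dimension, for every $\Pi$, all Lipschitz $f,g$ and every $H$ whose gradient has modulus $\omega$, if and only if $\int_0^1\dif r/\omega(r)=\infty$. Under this condition we also prove strong well-posedness for bounded Lipschitz McKean--Vlasov coefficients $f,g$, with a standard regularity assumption on $\Pi$. When it fails, we construct two strong solutions with different laws in a convex cone of $\mR^7$, with smooth $f$ and constant $g$. This disproves a uniqueness statement of Wu, Hu and Yuan for Lipschitz $H$. The same integral condition, imposed on the input, is the exact criterion for uniqueness in the deterministic Skorokhod problem with oblique subgradients. Finally, there are smooth equations in a convex cone for which uniqueness fails under a scalar fractional Brownian noise of any Hurst index other than $1/2$. For Hurst indices above $1/2$ this happens even with normal reflection.
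\end{abstract}

\section{Introduction}

A convex constraint, or a non-smooth convex potential $\Pi$, can be built into an It\^o equation through the subdifferential $\partial\Pi$. This gives the multivalued stochastic differential equation
\[
\dif x(t)+\partial\Pi(x(t))\dif t\ni f(x(t))\dif t+g(x(t))\dif B(t).
\]
Because $\partial\Pi$ is monotone, Lipschitz continuity of $f$ and $g$ implies pathwise uniqueness, however singular $\Pi$ is and however degenerate $g$ is. See Tanaka \cite{T} and C\'epa \cite{C}.

Following the work of Lions and Sznitman \cite{LS} on oblique reflection (see also \cite{DI}), Gassous, R\u a\c scanu and Rotenstein \cite{GRR} replaced $\partial\Pi(x)$ by the set of oblique subgradients $H(x)\partial\Pi(x)$, where $H(x)$ is symmetric and positive definite. Monotonicity is then lost. They recovered uniqueness for $H\in C_b^2$ by applying It\^o's formula to a quadratic form weighted by $H^{-1}$. For the deterministic Skorokhod problem they proved existence for all continuous inputs, but uniqueness only for inputs of bounded variation.

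Wu, Hu and Yuan \cite{WHY} introduced the McKean--Vlasov version of this equation. When $H$ does not depend on the law, it reads
\begin{equation}\label{main}
\begin{cases}
\dif x(t)+H(x(t))\partial\Pi(x(t))\dif t\ni f(x(t),\mu_t)\dif t+g(x(t),\mu_t)\dif B(t),\\
x(0)=x_0,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $x(t)$. Their Theorem 3.3 asserts that \eqref{main} has a unique strong solution when $H,f,g$ are merely Lipschitz. The proof uses a semimartingale decomposition of the weight, which a Lipschitz function of a diffusion need not have. A full derivative of $H$ thus separates what was proved in \cite{GRR} from what was claimed in \cite{WHY}.

We determine where the threshold lies. Call a concave modulus $\omega$ \emph{Osgood} if $\int_0^1\dif r/\omega(r)=\infty$. Our results are the following.
\begin{itemize}
\item If $\nabla H$ has an Osgood modulus, pathwise uniqueness holds for every $\Pi$ and all Lipschitz $f,g$ that do not depend on the law. If $f,g$ depend on the law and are bounded and Lipschitz, and $\Pi$ satisfies the conditions of \cite{GRR}, then \eqref{main} has a unique strong solution (Theorem \ref{pos}).
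\item For every other modulus there is a counterexample in a fixed convex cone of $\mR^7$, with $f\in C_b^\infty$ and a one-dimensional additive noise (Theorem \ref{neg}). Uniqueness in law fails as well. Hence \cite[Theorem 3.3]{WHY} is false, even if $H\in C^{1,\alpha}$ for every $\alpha<1$.
\item In the Skorokhod problem, uniqueness holds for all $\Pi$, all Lipschitz $H$ and all inputs of modulus $\omega$ if and only if $\omega$ is Osgood (Theorem \ref{sko}). In particular, it fails in $\mR^4$ for a smooth $H$ and an input that is H\"older of every order below one.
\item If $B$ is replaced by a scalar fractional Brownian motion of any Hurst index $h\neq1/2$, uniqueness fails for some $C_b^\infty$ coefficients (Theorem \ref{fbm}). A change of variables then shows that Young equations with \emph{normal} reflection in a convex cone can have several solutions (Theorem \ref{normal}).
\end{itemize}
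The noise in all our counterexamples is degenerate. We do not claim that the Osgood condition is necessary for non-degenerate noise, or that the dimensions are minimal.

Earlier counterexamples arise differently. Those of Mandelbaum (see \cite{Ba}) and of Bass and Burdzy \cite{BB} use constant non-symmetric reflection matrices in a quadrant. Here $H$ is symmetric, so each equation with frozen $H$ is monotone in a suitable norm. The closest work is that of Gassiat \cite{G}. He found a linear equation with normal reflection in a half-plane that loses uniqueness for drivers rougher than Brownian motion, and he identified a sharp modulus condition for that equation. We borrow from these examples the plan of amplifying a discrepancy over infinitely many time intervals that accumulate at zero. For Young drivers and normal reflection, existence is known in general domains \cite{A} and uniqueness in domains of orthant type \cite{FS}. To our knowledge, uniqueness in general convex domains was open.

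Our mechanism uses the curvature of a circular cone. A nearly normal force can turn a boundary point around the axis while almost preserving its length, measured in the current metric $H^{-1}$. The same force leaves the vertex at rest. If the point is turned back and forth in phase with the oscillations of the metric, its length grows. The logarithm of the length behaves like the profit of a trading strategy, and a second solution leaves the vertex when that profit diverges fast enough near time zero. For fractional noise the strategy exploits the correlation of increments, as in the arbitrage of Rogers \cite{R}.

Section 2 fixes the notation and recalls two existence results. Section 3 proves the criterion for \eqref{main}. Section 4 treats singular inputs, fractional noise and normal reflection. The letters $C,c$ denote positive constants that may change from line to line.

\section{Notations and subdifferential operators}

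\subsection{Notations}
We work on a filtered probability space $(\Omega,\sF,\{\sF_t\},P)$ satisfying the usual conditions and carrying a $d$-dimensional Brownian motion $B$. The space $\sP_2(\mR^m)$ of laws with finite second moment has the Wasserstein distance $W_2$. The variation of $k$ on $[s,t]$ is $\var{k}_s^t$, and $\var{k}_t=\var{k}_0^t$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives, and $e_1,e_2,\dots$ for the standard basis vectors.

A \emph{modulus} is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. The last requirement is only a normalization: adding $r$ to a nonzero concave modulus changes it by a bounded factor near zero. A modulus is subadditive, and $\omega(r)/r$ is nonincreasing. In particular,
\begin{equation}\label{conc}
\omega(\ell)\min\{1,r/\ell\}\le\omega(r),\qquad r,\ell>0.
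\end{equation}

\subsection{Subdifferential operators}
Throughout, $\Pi:\mR^m\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, with domain $D(\Pi)$. Let $\sA$ be the set of pairs $(x,k)$ of continuous paths such that $x$ takes values in $\overline{D(\Pi)}$, $k$ has locally finite variation, $k(0)=0$, and
\begin{equation}\label{vi}
\int_s^t\langle y(r)-x(r),\dif k(r)\rangle+\int_s^t\Pi(x(r))\dif r\le\int_s^t\Pi(y(r))\dif r
\end{equation}
for all $s\le t$ and all continuous $y$. Any two such pairs satisfy, in the sense of measures,
\begin{equation}\label{mono}
\langle x-x',\dif k-\dif k'\rangle\ge0.
\end{equation}
For a closed convex set $D$, let $I_D$ equal $0$ on $D$ and $\infty$ outside. Then $\partial I_D(x)$ is the exterior normal cone $N_D(x)$. If $k$ is absolutely continuous and $\dot k\in N_D(x)$ a.e., then \eqref{vi} holds.

\begin{defn}
We call $\Pi$ \emph{regular} if $D(\Pi)$ is closed and there are $r_0,r_1,L>0$ with the following properties. Every point of $D(\Pi)$ is within distance $r_1$ of the centre of a closed ball of radius $r_0$ contained in $D(\Pi)$, and $|\Pi(x)-\Pi(y)|\le L+L|x-y|$ on $D(\Pi)$.
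\end{defn}

This is condition (9) of \cite{GRR}. It holds for the indicator of a convex body, and for that of a closed convex cone with nonempty interior.

\subsection{Solutions}
Fix $x_0\in D(\Pi)$. Given a continuous input $w$ with $w(0)=0$, a solution of the \emph{Skorokhod problem} is a pair $(x,k)\in\sA$ such that
\begin{equation}\label{SP}
x(t)+\int_0^tH(x(s))\dif k(s)=x_0+w(t).
\end{equation}
Since $H$ is invertible, $x$ and $w$ determine $k$.

\begin{defn}
A \emph{strong solution} of \eqref{main} is an adapted pair $(x,k)$ that almost surely solves \eqref{SP} with
\[
w(t)=\int_0^tf(x(s),\mu_s)\dif s+\int_0^tg(x(s),\mu_s)\dif B(s).
\]
If the coefficients depend on the law, we require $\mu_t\in\sP_2(\mR^m)$. Solutions up to a stopping time, and solutions of equations with other driving terms, are defined in the same way.
\end{defn}

\begin{lem}[{\cite[Theorem 2 and Section 3]{GRR}}]\label{grr}
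Let $\Pi$ be regular, and let $H\in C_b^2$ be symmetric and uniformly positive definite. Let $f(t,x)$ and $g(t,x)$ be bounded, continuous, and Lipschitz in $x$ uniformly in $t$.
\begin{itemize}
\item[\rm(a)] For every continuous $w$, the equation $\dif x+H(x)\partial\Pi(x)\dif t\ni f(t,x)\dif t+\dif w$, $x(0)=x_0$, has a solution.
\item[\rm(b)] The equation $\dif x+H(x)\partial\Pi(x)\dif t\ni f(t,x)\dif t+g(t,x)\dif B$, $x(0)=x_0$, has a unique strong solution.
\end{itemize}
\end{lem}

\section{Main Results}

We use the following assumptions, in which $\omega$ is a modulus.
\begin{itemize}
\item[(A1)] $|f(x,\mu)-f(y,\nu)|+|g(x,\mu)-g(y,\nu)|\le L(|x-y|+W_2(\mu,\nu))$.
\item[(A2)] $H(x)$ is symmetric, $a_HI\le H(x)\le b_HI$ with $a_H>0$, and $|H(x)-H(y)|\le L|x-y|$.
\item[(A3)] $H\in C^1$ and $|\nabla H(x)-\nabla H(y)|\le L\omega(|x-y|)$.
\item[(A4)] $|f|+|g|\le L$, and $\Pi$ is regular.
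\end{itemize}
Put $Q=H^{-1}$. It satisfies (A2) and (A3), with other constants, whenever $H$ does.

\subsection{Sufficiency of the Osgood condition}

The first lemma is a local form of the a priori estimates in \cite{GRR}. We need it for existence and for the dependence on the law.

\begin{lem}\label{apriori}
Assume {\rm(A2)} and let $\Pi$ be regular. There are $\epsilon_0,C>0$ such that every solution of \eqref{SP} satisfies, for $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{local}
\var{k}_s^t\le C\epsilon\quad\text{if}\quad 0\le t-s\le\epsilon^3\ \text{ and }\ \sup_{s\le r\le t}|w(r)-w(s)|\le\epsilon^2.
\end{equation}
If $w$ is an It\^o process with coefficients bounded by $L$, then for all $\lambda,T>0$,
\begin{equation}\label{mom}
\mE e^{\lambda\var{k}_T}\le C(\lambda,T),\qquad \lim_{\tau\to0}\sup_{s\le T}\mE\big(\var{k}_s^{s+\tau}\big)^2=0.
\end{equation}
The constants and the rate of convergence depend only on the dimensions and on the constants in the assumptions.
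\end{lem}

\begin{proof}
Let $t'\le t$ be maximal such that $|x-x(s)|\le\epsilon$ on $[s,t']$, and write $v=\var{k}_s^{t'}$. Choose a ball in $D(\Pi)$ of radius $r_0$ whose centre $a$ satisfies $|a-x(s)|\le r_1$. In \eqref{vi}, take the supremum over all continuous $y$ with values in this ball. This gives
\[
r_0v\le\int_s^{t'}\langle x-a,\dif k\rangle+C\epsilon^3\le\epsilon v+r_1|k(t')-k(s)|+C\epsilon^3.
\]
Freezing $H$ at $x(s)$ in \eqref{SP} gives $a_H|k(t')-k(s)|\le L\epsilon v+\epsilon+\epsilon^2$. Hence $v\le C\epsilon$ when $\epsilon_0$ is small.

Next set $\xi(r)=\int_s^rH(x)\dif k=w(r)-w(s)-x(r)+x(s)$. By \eqref{vi} with $y\equiv x(s)$,
\begin{align*}
\langle Q(x(s))\xi(t'),\xi(t')\rangle&=2\int_s^{t'}\langle\xi,Q(x(s))H(x)\dif k\rangle\\
&\le2\int_s^{t'}\langle x(s)-x,\dif k\rangle+C\epsilon^2v\le C\epsilon^3.
\end{align*}
Thus $|x(t')-x(s)|\le C\epsilon^{3/2}+\epsilon^2<\epsilon$ when $\epsilon_0$ is small. So $t'=t$, and \eqref{local} follows.

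Now let $w$ be an It\^o process. Put $\sigma_0=0$. Let $\sigma_{i+1}$ be the minimum of $\sigma_i+\epsilon^3$ and the first time after $\sigma_i$ at which $|w-w(\sigma_i)|=\epsilon^2$. For $\tau<\epsilon^3$, Doob's inequality gives
\[
P(\sigma_{i+1}-\sigma_i\le\tau\mid\sF_{\sigma_i})\le C\tau\epsilon^{-4}.
\]
Given $\eta>0$, we can therefore find $\beta$ such that $\mE[e^{-\beta(\sigma_{i+1}-\sigma_i)}\mid\sF_{\sigma_i}]\le\eta$ for all $i$. Then
\[
P(\var{k}_T>Cn\epsilon)\le P(\sigma_n\le T)\le e^{\beta T}\eta^n.
\]
This proves the first part of \eqref{mom}. The second follows from the first and from the bound $P(\var{k}_s^{s+\tau}>C\epsilon)\le C\tau\epsilon^{-4}$.
\end{proof}

As in \cite{GRR}, we compare two solutions in the metric $Q$. The new point is to mollify $Q$ at a scale $\delta(t)$ that grows according to
\begin{equation}\label{delta}
\dot\delta=A\,\omega(\delta),\qquad\delta(0)>0.
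\end{equation}
If $\omega$ is Osgood, then for fixed $A$ and $T$ we have $\delta(T)\to0$ as $\delta(0)\to0$.

\begin{lem}\label{comp}
Assume {\rm(A2)} and {\rm(A3)}, and let $L'>0$. There are $A_0,\delta_0,C_1>0$ with the following property. Let $A\ge A_0$, and let $\delta$ solve \eqref{delta} with $\delta(T)\le\delta_0$. Suppose that, up to a stopping time $\sigma\le T$, two adapted pairs $(x^i,k^i)\in\sA$ satisfy
\[
\dif x^i+H^i\dif k^i=f^i\dif t+g^i\dif B,\qquad x^i(0)=x_0,
\]
with progressively measurable coefficients such that
\[
|H^i-H(x^i)|\le\delta,\quad |f^i|+|g^i|\le L',\quad |f^1-f^2|+|g^1-g^2|\le L'(|\Delta|+\delta),
\]
where $\Delta=x^1-x^2$. Put $V(t)=t+\var{k^1}_t+\var{k^2}_t$. Then for $t\le T$,
\begin{equation}\label{est}
\mE\big[1_{t\le\sigma}\,e^{-C_1V(t)}|\Delta(t)|^4\big]\le b_H^2\delta(t)^4\,\mE\int_0^{t\wedge\sigma}C_1e^{-A(t-s)-C_1V(s)}\dif V(s).
\end{equation}
The last expectation is at most one.
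\end{lem}

\begin{proof}
Let $Q_\delta$ be the convolution of $Q$ with a standard mollifier of width $\delta$. Then $b_H^{-1}I\le Q_\delta\le a_H^{-1}I$, and
\[
|Q_\delta-Q|\le C\delta,\qquad|\nabla Q_\delta|+|\partial_\delta Q_\delta|\le C,\qquad|\nabla^2Q_\delta|\le C\omega(\delta)/\delta.
\]
We apply It\^o's formula to $\Phi=\langle Q_{\delta(t)}(x^1)\Delta,\Delta\rangle$, taking $\delta_0\le1$. For $i=1,2$ we have $|Q_\delta(x^1)H^i-I|\le C(|\Delta|+\delta)$. Hence \eqref{mono} gives
\[
-2\langle Q_\delta(x^1)\Delta,H^1\dif k^1-H^2\dif k^2\rangle\le C|\Delta|(|\Delta|+\delta)\dif V.
\]
The terms containing $\partial_\delta Q_\delta$ or $\nabla^2Q_\delta$ are at most $C(\dot\delta+\omega(\delta)/\delta)\Phi\,\dif t$. Every other finite variation term is at most $C(|\Delta|+\delta)^2\dif V$. The martingale part has an integrand bounded by $C(|\Delta|+\delta)^2$.

Consequently $\Psi=\Phi/\delta^2$ satisfies
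\[
\dif\Psi\le\frac{\omega(\delta)}{\delta}\,(CA\delta+C-2A)\Psi\,\dif t+C(1+\Psi)\dif V+\dif M,
\]
where $M$ is a local martingale, $\dif\langle M\rangle\le C(1+\Psi)^2\dif t$, and $C$ does not depend on $A$. If $C\delta_0\le1/2$ and $A_0\ge2C$, the first term is at most $-A\Psi\dif t$. For a suitable $C_1$ and a local martingale $M'$ we obtain
\[
\dif\Psi^2\le-A\Psi^2\dif t+C_1(1+\Psi^2)\dif V+\dif M'.
\]
Multiply by $e^{At-C_1V}$, localize, and use Fatou's lemma. Since $\Psi(0)=0$ and $|\Delta|^2\le b_H\delta^2\Psi$, this gives \eqref{est}.
\end{proof}

\begin{thm}\label{pos}
Assume {\rm(A1)--(A3)} with an Osgood modulus $\omega$.
\begin{itemize}
\item[\rm(i)] If $f,g$ do not depend on $\mu$, pathwise uniqueness holds for every $\Pi$. More precisely, two solutions up to a stopping time coincide up to that time.
\item[\rm(ii)] If {\rm(A4)} holds, then \eqref{main} has a unique strong solution.
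\end{itemize}
\end{thm}

\begin{proof}
(i) Stop the two solutions when either leaves a large ball, so that their coefficients are bounded. Apply Lemma \ref{comp} with $A=A_0$ and let $\delta(0)\to0$. The right side of \eqref{est} tends to zero.

(ii) Fix $T$. By an \emph{$\eta$-solution} we mean a solution of \eqref{main} with two changes. The matrix $H$ is replaced by some $\tilde H$ that satisfies (A2) with the same constants and $|\tilde H-H|\le\eta$. The law $\mu_t$ in the coefficients is replaced by a deterministic flow $\nu_t$ with $W_2(\nu_t,\mu_t)\le\eta$. The bounds \eqref{mom} hold uniformly over all $\eta$-solutions.

Take $L'=3L$ in Lemma \ref{comp}. For $t\le T$ and $\tau>0$,
\[
\mE\int_0^te^{-A(t-s)}\dif V(s)\le\sup_{s\le T}\mE[V(s+\tau)-V(s)]+e^{-A\tau}\mE V(T).
\]
By \eqref{mom}, we can fix $A\ge A_0$ so that every pair of $\eta$-solutions satisfies
\begin{equation}\label{small}
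b_H^2C_1\,\mE e^{C_1V(T)}\;\sup_{t\le T}\mE\int_0^te^{-A(t-s)}\dif V(s)\le\tfrac14.
\end{equation}
We claim that, if $\eta\le\delta(0)$ and $\delta(T)\le\delta_0$, then
\begin{equation}\label{stab}
\mE|\Delta(t)|^2\le\delta(t)^2,\qquad t\le T.
\end{equation}
Let $t^*\le T$ be maximal such that \eqref{stab} holds on $[0,t^*]$. On this interval $W_2(\nu_t^1,\nu_t^2)\le3\delta(t)$, so Lemma \ref{comp} applies with $\sigma=t^*$. The Cauchy--Schwarz inequality, \eqref{est} and \eqref{small} give $\mE|\Delta(t^*)|^2\le\delta(t^*)^2/2$. By continuity $t^*=T$, which proves the claim. Taking $\eta=0$ and $\delta(0)\to0$ yields uniqueness.

For existence, let $H_n$ be the mollification of $H$ at scale $1/n$. Lemma \ref{grr}(b), applied successively on $[0,1/n],[0,2/n],\dots$, gives a solution $(x^n,k^n)$ with matrix $H_n$ and delayed law $\nu_t=\mu^n_{(t-1/n)^+}$. By \eqref{mom}, it is an $\eta_n$-solution with $\eta_n\to0$. By \eqref{stab}, $x^n(t)$ converges in $L^2$, uniformly in $t\le T$. By (A1), the corresponding inputs $w^n$ converge in $L^2(\Omega;C[0,T])$.

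Along a subsequence, almost surely, $w^n$ converges uniformly to some $w$, and $x^n(t)$ converges for every rational $t$. By \eqref{local}, the paths $x^n,k^n$ are then equicontinuous and $\var{k^n}_T$ is bounded. So $x^n$ converges uniformly to an adapted process $x$, and $w=\int f(x,\mu)\dif t+\int g(x,\mu)\dif B$. By the Helly--Bray theorem and the lower semicontinuity of $\Pi$, every limit point $k$ of $(k^n)$ satisfies \eqref{vi} and \eqref{SP}. Equation \eqref{SP} determines $k$ and shows that it is adapted.
\end{proof}

\subsection{Two solutions in a circular cone}

Let
\[
K=\Big\{z\in\mR^3:z_3\ge\sqrt{z_1^2+z_2^2}\Big\},\qquad S(z_1,z_2,z_3)=(0,z_3,z_2),
\]
\[
p(\theta)=(\cos\theta,\sin\theta,1),\qquad n(\theta)=(\cos\theta,\sin\theta,-1).
\]
Then $N_K(0)=-K$, and $n(\theta)$ is an exterior normal along the ray spanned by $p(\theta)$. Our oblique matrix on $\mR^3$ will be $e^{-qS}$ with $|q|\le1/2$. It is symmetric, with eigenvalues $1$ and $e^{\pm q}$. We have
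\[
1\le\langle e^{qS}p,p\rangle\le2e^{1/2},\qquad\langle e^{qS}p,p'\rangle=\big(\sinh q+(\cosh q-1)\sin\theta\big)\cos\theta.
\]
The factor in parentheses lies between $1-e^{-q}$ and $e^q-1$. Therefore
\begin{equation}\label{gamma}
\gamma(q,\theta):=\frac{\langle e^{qS}p,p'\rangle}{\langle e^{qS}p,p\rangle}=\kappa(q,\theta)\,q\cos\theta,\qquad\tfrac15\le\kappa\le2,\quad\kappa(0,\theta)=\tfrac12,
\end{equation}
with $\kappa$ smooth. For real $a,b$ define
\[
\xi=e^{qS}\big(ap(\theta)+bp'(\theta)\big),\qquad F(q,\theta,a,b)=e^{-qS}\big(\xi+(1+2|\xi|^2)n(\theta)\big).
\]

\begin{lem}\label{cone}
Let $r,\theta$ be $C^1$ functions of time, and let $q$ be continuous with $|q|\le1/2$. Then $z=e^rp(\theta)$ satisfies
\begin{equation}\label{incl}
\dot z+e^{-qS}N_K(z)\ni e^rF(q,\theta,\dot r,\dot\theta).
\end{equation}
The path $z\equiv0$ also satisfies \eqref{incl} at every time at which
\begin{equation}\label{slack}
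\dot r+\gamma(q,\theta)\dot\theta\le-1.
\end{equation}
\end{lem}

\begin{proof}
The first assertion holds because $\dot z=e^re^{-qS}\xi$ and $n(\theta)\in N_K(z)$.

For the second we must show that $\xi+\lambda n(\theta)\in-K$, where $\lambda=1+2|\xi|^2$. By \eqref{slack},
\[
\langle\xi,p\rangle=\langle e^{qS}p,p\rangle(\dot r+\gamma\dot\theta)\le-1.
\]
Rotate the coordinates about the third axis so that $p=(1,0,1)$ and $n=(1,0,-1)$. Then $\xi_1+\xi_3\le-1$, $\lambda-\xi_3\ge0$, and
\[
(\lambda-\xi_3)^2-(\lambda+\xi_1)^2=-(\xi_1+\xi_3)(2\lambda+\xi_1-\xi_3)\ge2\lambda-2|\xi|\ge\xi_2^2.\qedhere
\]
\end{proof}

Condition \eqref{slack} allows $r$ to increase by almost the \emph{gain} $-\int\gamma\,\dif\theta$. We now show that sufficiently large gains lead to non-uniqueness for an autonomous equation with smooth drift.

Let $\rho>1$, and let $N_j$ be nondecreasing, with $1\le N_j\le j$ and $N_j\to\infty$. Put
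\[
L_j=\rho^j,\qquad\ell_j=e^{-L_j},\qquad R_j=N_j^3L_j.
\]
Only large $j$ matter in what follows. A sequence of smooth functions is \emph{tame} if, for every $n$, their $C^n$ norms are $O(\ell_j^{-C})$ for some $C=C(n)$.

Let $\tau_j\ge\ell_j$ be summable and set $t_j=3\sum_{i\ge j}\tau_i$. We call $[t_{j+1},t_j]$ \emph{stage $j$} and denote its middle third by $J_j$. Thus the stages accumulate at time zero. Suppose that we are given functions $q(t,y)$, $b_j(t,y)$ and $\vartheta_j(t,\bar u)$ on $\mR^2$ with the following properties.
\begin{itemize}
\item[(B1)] The function $q$ is Lipschitz, $|q|\le1/2$, and $q$ is $C_b^\infty$ on $\{t\ge\epsilon\}$ for every $\epsilon>0$. Its restrictions to the stages form a tame sequence. The sequences $b_j$ and $\vartheta_j$ are tame, both vanish for $t\notin J_j$, and $\partial_{\bar u}\vartheta_j(t,0)=0$.
\end{itemize}
Let $Y$ be a real continuous adapted process with $Y(0)=0$. Let $U_j\ge0$ be the Skorokhod reflection at zero of $\int_0^tb_j(s,Y(s))\dif s$, and put
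\[
\theta_j(t)=\vartheta_j(t,U_j(t)),\qquad G_j(t)=-\int_0^t\gamma\big(q(s,Y(s)),\theta_j(s)\big)\dif\theta_j(s).
\]
\begin{itemize}
\item[(B2)] Almost surely, for all large $j$,
\begin{equation}\label{succ}
\sup_t|G_j(t)|\le R_j/2,\qquad G_j(t_j)\ge R_{j+1}-R_j+2.
\end{equation}
\end{itemize}
Write points of $\mR^7$ as $x=(t,y,u,v,z)$ with $z\in\mR^3$. The first coordinate will be a clock, so it coincides with time. Set
\begin{equation}\label{OH}
\sO=\mR^2\times[0,\infty)\times\mR\times K,\qquad H(x)=\mathrm{diag}\big(1,1,1,1,e^{-q(t,y)S}\big).
\end{equation}

\begin{prop}\label{amp}
Assume {\rm(B1)} and {\rm(B2)}. There is $f\in C_b^\infty(\mR^7;\mR^7)$ such that
\begin{equation}\label{eqY}
\dif x+H(x)\partial I_\sO(x)\dif t\ni f(x)\dif t+e_2\dif Y,\qquad x(0)=0,
\end{equation}
has an adapted solution $(t,Y,u,v,z)$ with $z$ bounded by a constant and $z(t)\ne0$ for all $t>0$. Moreover, $(t,Y,u,v,0)$ is a solution up to a stopping time $\zeta$ with $\zeta>0$ a.s. The drift can be chosen so that $P(\zeta=\infty)$ is arbitrarily close to one.
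\end{prop}

\begin{proof}
\emph{Step 1: the drift.} The coordinates $u$ and $v$ will record $U_j$ and $G_j$ in the small units
\[
\epsilon_j=e^{-N_jL_j},\qquad\epsilon_j'=e^{-N_j^2L_j}.
\]
On stage $j$ write $\bar u=u/\epsilon_j$ and $\bar v=v/\epsilon_j'$. Choose tame nondecreasing functions $\alpha_j(t)$ and $\beta_j(t)$ that rise from $0$ to $1$ strictly inside the first and the last third of stage $j$, respectively. Choose tame $\psi_j$ such that
\[
\psi_j(\bar v)=\bar v-1\ \text{ for }|\bar v|\le R_j/2+1,\qquad|\psi_j|\le R_j/2+3.
\]
For $t$ in stage $j$, define the following functions of $(t,y,u,v)$:
\begin{align*}
\theta&=\vartheta_j(t,\bar u),\qquad\theta^\bullet=\partial_t\vartheta_j+b_j\partial_{\bar u}\vartheta_j,\qquad\Gamma=-\gamma(q,\theta)\theta^\bullet,\\
r&=-t-R_{j+1}+(\alpha_j-\beta_j)\psi_j(\bar v)+\beta_j(R_{j+1}-R_j),\qquad r^\bullet=\partial_tr+\Gamma\partial_{\bar v}r,\\
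f_u&=\epsilon_j(b_j-\alpha_j'),\qquad f_v=\epsilon_j'\Gamma,\qquad f_z=e^rF(q,\theta,r^\bullet,\theta^\bullet).
\end{align*}
We use these formulas for $j\ge j_0$, with $j_0$ large. Near each $t_j$ they reduce to
\[
\theta=\theta^\bullet=f_u=f_v=0,\qquad r=-t-R_j,\qquad r^\bullet=-1,
\]
so consecutive stages fit together smoothly. For $t\ge t_{j_0}$ we keep these last values with $j=j_0$. For $t\le0$ we set $f_u,f_v,f_z$ equal to zero. Let $f=(1,0,f_u,f_v,f_z)$.

As functions of $(t,y,\bar u,\bar v)$, the sequences $\theta,\theta^\bullet,\Gamma,r,r^\bullet$ are tame. Also $r\le3-R_j/2$, and $F$ is polynomial in its last two arguments. On stage $j$, the $C^n$ norms of $f_u,f_v,f_z$ in the original variables are therefore bounded by constant multiples of
\[
\epsilon_j\ell_j^{-C},\qquad\epsilon_j'\epsilon_j^{-n}\ell_j^{-C},\qquad e^{-R_j/2}(\epsilon_j')^{-n}\ell_j^{-C},
\]
with $C=C(n)$. All three tend to zero because $N_j\to\infty$. Hence $f\in C_b^\infty$.

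\emph{Step 2: the first solution.} Put $y=Y$. Let $u$ be the reflection at zero of $\int f_u\dif t$, and let $v=\int f_v\dif t$. These definitions are explicit, since $f_u$ depends only on $(t,y)$ and $f_v$ only on $(t,y,u)$.

The ratios $\epsilon_{i+1}/\epsilon_i$ and $\epsilon'_{i+1}/\epsilon'_i$ are at most $\exp(-(1-\rho^{-1})N_{i+1}L_{i+1})$. They thus decay faster than any power of $\ell_{i+1}$. Summing the contributions of the stages $i>j$, we get, for $j_0$ large and every path $Y$,
\[
0\le u(t_{j+1})\le\epsilon_j,\qquad|v(t_{j+1})|\le\epsilon_j',\qquad j\ge j_0.
\]
In the first third of stage $j$, the drift $-\epsilon_j\alpha_j'$ brings $u$ to zero. Hence $\bar u=U_j$ on $J_j$, and $\theta=\theta_j$ throughout the stage.

The reflection acts only when $\bar u=0$, where $\partial_{\bar u}\vartheta_j=0$. So along the path,
\[
\dot\theta=\theta^\bullet,\qquad\dot r=r^\bullet,\qquad\bar v=\bar v_j+G_j(t),
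\]
where $\bar v_j=v(t_{j+1})/\epsilon_j'\in[-1,1]$. By Lemma \ref{cone}, $z=e^rp(\theta)$ satisfies the last three equations of \eqref{eqY} for $t>0$. The bounds of Step 1 show that $z$ and $\dot z$ tend to zero as $t\downarrow0$. Thus $(t,Y,u,v,z)$ is a solution starting from zero.

\emph{Step 3: the second solution.} On stage $j$, condition \eqref{slack} reads $\dot r\le-1+\dot G_j$. We check it on each third.
\begin{itemize}
\item On the first third, $G_j=0$ and $\dot r=-1+\alpha_j'(\bar v_j-1)\le-1$. This holds for every path.
\item On the middle third, \eqref{succ} gives $\psi_j(\bar v)=\bar v-1$, so $\dot r=-1+\dot G_j$.
\item On the last third, $G_j$ is constant, and \eqref{succ} gives
\[
\dot r=-1+\beta_j'\big(R_{j+1}-R_j+1-\bar v_j-G_j(t_j)\big)\le-1.
\]
\end{itemize}
Condition \eqref{slack} also holds for $t\ge t_{j_0}$. Let
\[
\zeta=\inf\{t>0:\dot r+\gamma(q,\theta)\dot\theta>-1\}.
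\]
This is a stopping time. By (B2), it is a.s.\ positive, and $P(\zeta=\infty)\to1$ as $j_0\to\infty$. By Lemma \ref{cone}, $(t,Y,u,v,0)$ solves \eqref{eqY} up to $\zeta$.
\end{proof}

\subsection{Necessity of the Osgood condition}

\begin{thm}\label{neg}
Let $\omega$ be a modulus with $\int_0^1\dif r/\omega(r)<\infty$. Take $m=7$, $d=1$, $\Pi=I_\sO$, $x_0=0$ and $g=e_2$. There are a drift $f\in C_b^\infty$, independent of $\mu$, and a matrix $H$ such that {\rm(A1)--(A4)} hold and \eqref{main} has two strong solutions with different laws.
\end{thm}

\begin{proof}
We apply Proposition \ref{amp} with $Y=B$.

\emph{Step 1: the coefficients.} Let $a(y)=\cos y-\frac12$. Let $\Theta(\bar u)=e^{-1/\bar u}$ for $\bar u>0$, and $\Theta=0$ elsewhere. Fix $\chi,\tilde\chi\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $\chi=1$ on $[\frac1{20},\frac{19}{20}]$ and $\tilde\chi=1$ near the support of $\chi$. Let $\chi_j,\tilde\chi_j$ be their affine copies on $J_j$. Set
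\[
\eta_j=\ell_j\omega(\ell_j),\qquad\tau_j=\frac{R_j\ell_j}{6\,\omega(\ell_j)},
\]
\[
q_j=-\eta_j\chi_j(t)a(y/\ell_j),\qquad b_j=\ell_j^{-2}\chi_j(t)a(y/\ell_j),\qquad\vartheta_j=\tilde\chi_j(t)\Theta(\bar u).
\]
The number $\rho$ will be an absolute constant, fixed in Step 2. Since $r/\omega(r)$ is nondecreasing,
\[
\int_{\ell_j}^{\ell_{j-1}}\frac{\dif r}{\omega(r)}\ge(1-\rho^{-1})\frac{L_j\ell_j}{\omega(\ell_j)}.
\]
The hypothesis on $\omega$ therefore gives $\sum_jL_j\ell_j/\omega(\ell_j)<\infty$. Choose $N_j\to\infty$ so slowly that $\sum_j\tau_j<\infty$, with $N_1=1$ and $N_j\le N_{j+1}\le N_j+1$.

For large $j$ we have $\tau_j\ge\ell_j$ and $|q_j|\le1/2$. Let $q$ be the sum of the $q_j$ over these $j$. Since $\tau_j\ge\ell_j$,
\[
|\nabla q_j|\le C\omega(\ell_j),\qquad|\nabla^2q_j|\le C\omega(\ell_j)/\ell_j.
\]
By \eqref{conc}, each $\nabla q_j$ has modulus $C\omega$. The supports of the $q_j$ are disjoint and $\|q_j\|_{C^1}\to0$. Hence $q\in C^1$, and $\nabla q$ has modulus $2C\omega$. So (B1) holds, and the matrix \eqref{OH} satisfies (A2) and (A3).

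\emph{Step 2: the gain.} On $J_j$ use the time variable $s=(t-\min J_j)/\ell_j^2$. It ranges over $[0,T_j]$, where $T_j=\tau_j/\ell_j^2\ge1/\ell_j$. The process $W(s)=B(t)/\ell_j$ is a Brownian motion with a random starting point. Write $U(s)=U_j(t)$ and $\bar\chi(s)=\chi(s/T_j)$. By \eqref{gamma},
\begin{equation}\label{dG}
\frac{\dif G_j}{\dif s}=\eta_j\,\kappa\cos\theta_j\;\bar\chi^2\,a(W)^2\,\Theta'(U).
\end{equation}
Here $0\le\theta_j\le1$, $|a|\le3/2$ and $0\le\Theta'\le4e^{-2}$. Therefore
\[
0\le G_j\le3\eta_jT_j=R_j/2.
\]

For the lower bound we first show that $U$ is often zero. For $s<s'$ we have $|\mE\cos W(s)\cos W(s')|\le e^{-(s'-s)/2}$. Hence
\[
\mE\Big(\int_0^{T_j}\bar\chi\cos W\,\dif s\Big)^2\le4T_j.
\]
The reflection term of $U$ grows at rate at most $\frac32 1_{U=0}$, and $U(T_j)\ge0$. Thus
\[
\tfrac32\,\mathrm{Leb}\{s\le T_j:U(s)=0\}\ge-\int_0^{T_j}\bar\chi\,a(W)\dif s\ge\tfrac9{20}T_j-\int_0^{T_j}\bar\chi\cos W\,\dif s.
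\]
With probability at least $1-C/T_j$, the zero set of $U$ therefore has measure at least $T_j/4$.

Consider the integers $i$ with $[i-1,i+1]\subset[T_j/20,19T_j/20]$, and put $Z_i=1_{U(i)\le1/2}$. Since $\dot U\le1/2$, we have $Z_i=1$ whenever $U$ has a zero in $[i-1,i]$. On the event just described, and for large $j$, it follows that $\sum_iZ_i\ge T_j/10$.

Let $E_i$ be the event that $a(W)\ge1/4$ on $[i+\frac12,i+1]$, and let $\pi_i$ be its conditional probability given the past up to time $i$. By periodicity of $a$, we have $\pi_i\ge\pi_*$ for an absolute constant $\pi_*>0$. The variables $Z_i(1_{E_i}-\pi_i)$ are martingale differences, so their sum has variance at most $T_j$. Consequently
\[
P\Big(\sum_iZ_i1_{E_i}\ge\pi_*T_j/20\Big)\ge1-C/T_j.
\]
If $Z_i1_{E_i}=1$, then $\frac1{16}\le U\le1$ on $[i+\frac34,i+1]$. By \eqref{dG}, this interval contributes at least $c\eta_j$ to $G_j$.

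Since $\sum_j1/T_j<\infty$, the Borel--Cantelli lemma shows that almost surely $G_j(t_j)\ge c_*R_j$ for all large $j$. The constant $c_*>0$ does not depend on $\rho$. Take $\rho=1+c_*/2$. Then $(R_{j+1}-R_j)/R_j\to c_*/2$, and (B2) follows.

\emph{Step 3: continuation after $\zeta$.} Proposition \ref{amp} gives a global strong solution $x$, and a solution $x^0=(t,B,u,v,0)$ up to $\zeta$. Either $\zeta<t_{j_0}$ or $\zeta=\infty$.

For $j\ge j_0$, modify the equation by replacing $q$ with $q1_{t\ge t_{j+1}}$ and $f_z$ with $\alpha_j(t)f_z$. The new coefficients belong to $C_b^\infty$. By Lemma \ref{grr}(b), the modified equation has a strong solution $x^{(j)}$. Since $N_K(0)$ is a cone, $x^0$ also solves it up to $\zeta$. So $x^{(j)}=x^0$ up to $\zeta$, by Theorem \ref{pos}(i).

Put $x'=x^{(j)}$ on $\{t_{j+1}\le\zeta<t_j\}$, and $x'=x^0$ on $\{\zeta=\infty\}$. This process is adapted, because it equals $x^0$ up to $\zeta$. On $\{t_{j+1}\le\zeta<t_j\}$ we have $\zeta\ge\min J_j$, since \eqref{slack} always holds on the first third of a stage. After that time the modified equation is the original one. Hence $x'$ is a global strong solution.

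The $z$-component of $x'$ vanishes on an interval of positive length, whereas that of $x$ never vanishes for $t>0$. Their laws are different.
\end{proof}

\begin{exa}
Let $\omega(r)=r\log(1/r)(\log\log(1/r))^\beta$ near zero, with $\beta\ge0$. Theorem \ref{pos} applies when $\beta\le1$, and Theorem \ref{neg} applies when $\beta>1$. Thus a log-Lipschitz gradient of $H$ is sufficient for uniqueness. Belonging to $C^{1,\alpha}$ for all $\alpha<1$ is not.
\end{exa}

\begin{rem}
The coefficients in \cite{WHY} are normalized to vanish at the origin. To meet this normalization, multiply $f$ and $g$ by a $C_b^\infty$ function of the first coordinate that equals $0$ at $-1$ and $1$ on $[0,\infty)$. Then move the origin to $-e_1\in\sO$. Neither solution is affected. So Theorem \ref{neg} contradicts \cite[Theorem 3.3]{WHY} as stated there.
\end{rem}

\section{Singular inputs and normal reflection}

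In this section the roughness comes from the driving signal, and the matrices in the counterexamples are smooth. Fix $q_0\in C_c^\infty(\mR)$ with $|q_0|\le1/2$ and $q_0(y)=y$ for $|y|\le1/4$.

\begin{thm}\label{sko}
Let $\omega$ be a modulus.
\begin{itemize}
\item[\rm(i)] Suppose that $\omega$ is Osgood and that {\rm(A2)} holds. Let $w=w_1+w_2$, where $|w_1(t)-w_1(s)|\le L\omega(|t-s|)$ and $w_2$ is continuous with bounded variation. Then for every $\Pi$, problem \eqref{SP} has at most one solution on $[0,T]$.
\item[\rm(ii)] Suppose that $\omega$ is not Osgood. Take $m=4$, $\Pi=I_{\mR\times K}$, $x_0=0$ and $H(y,z)=\mathrm{diag}(1,e^{-q_0(y)S})$. There are $T>0$ and an input for which \eqref{SP} has two solutions on $[0,T]$. The first component of this input has modulus $3\omega$, and the other three are $C^1$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $(x,k)$ and $(x',k')$ be solutions. Put $\Delta=x-x'$ and $V=\var{k}+\var{k'}+\var{w_2}$. Extend $w_1$ as a constant after $T$. Let $s_n=\omega^{-1}(2^{-n})$. Since $\int_{s_{n+1}}^{s_n}\dif r/\omega(r)\le2^{n+1}s_n$, we have $\sum_n2^ns_n=\infty$.

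Let $N$ be an integer, to be fixed below. A \emph{block of level $n\ge N$} consists of $2^{n-N}$ consecutive time steps of length $s_n$. Given $n_0\ge N$, we can choose $n_1$ so that the blocks of levels $n_1,n_1-1,\dots,n_0$, placed in this order, cover $[0,T]$. Let $\bar w$ be the piecewise linear interpolation of $w_1$ on this grid, and let $\delta(t)=2^{-n}$ on the block of level $n$. Then $|\bar w-w_1|\le L\delta$, and the variation of $\bar w$ on each block is at most $L2^{-N}$.

The path $\bar Q=Q(x-w_1+\bar w)$ is continuous with bounded variation, and
\[
\dif\var{\bar Q}\le C(\dif\var{\bar w}+\dif V),\qquad|\bar QH(x)-I|+|\bar QH(x')-I|\le C(|\Delta|+\delta).
\]
By \eqref{mono}, $\Phi=\langle\bar Q\Delta,\Delta\rangle$ satisfies
\[
\dif\Phi\le C_2\Phi\,(\dif\var{\bar w}+\dif V)+C_2\delta^2\dif V,
\]
where $C_2$ does not depend on the grid. Fix $N$ with $\exp(C_2L2^{-N})\le4$. For $s\le T$ in the block of level $n$,
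\[
\delta(s)^2\exp\big(C_2\var{\bar w}_s^T\big)\le4^{-n}\,4^{n-n_0+1}=4^{1-n_0}.
\]
Gronwall's inequality gives $\Phi\le C_2V(T)e^{C_2V(T)}4^{1-n_0}$ on $[0,T]$. Let $n_0\to\infty$.

(ii) Define $\ell(t)$ by $\int_0^{\ell(t)}\dif r/\omega(r)=t/40$, and choose $T>0$ with $\omega(\ell(T))\le1/4$. Then $\dot\ell=\omega(\ell)/40\le1$ on $[0,T]$. For $0<t\le T$ put
\[
\theta(t)=-\int_t^T\frac{\dif s}{\ell(s)},\qquad y(t)=-\omega(\ell(t))\cos\theta(t),
\]
and set $y(0)=0$. For $0<s<t$, subadditivity and \eqref{conc} give
\[
|y(t)-y(s)|\le\omega(\ell(t)-\ell(s))+\omega(\ell(s))\min\Big\{2,\frac{t-s}{\ell(s)}\Big\}\le3\omega(t-s).
\]
Define $r$ by $r(T)=0$ and $\dot r=-1-\gamma(y,\theta)\dot\theta$, so that \eqref{slack} holds. By \eqref{gamma},
\begin{align*}
T-r(t)&\ge\frac15\int_t^T\omega(\ell)\cos^2\theta\,\dif\theta
=\frac1{10}\int_t^T\frac{\omega(\ell)}{\ell}\dif s+\frac1{20}\int_t^T\omega(\ell)\,\dif(\sin2\theta)\\
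&\ge4\log\frac{\ell(T)}{\ell(t)}-C.
\end{align*}
In the last step we integrated by parts and used that $\omega(\ell)$ is monotone and bounded. Hence $e^r\le C\ell^4$.

Since $|\dot r|+|\dot\theta|\le C/\ell$, the force $F_*(t)=e^rF(y,\theta,\dot r,\dot\theta)$ is $O(\ell^2)$. It extends continuously to $t=0$, and so do $z=e^rp(\theta)$ and $\dot z$, all with value zero. By Lemma \ref{cone}, both $(y,0)$ and $(y,z)$ solve \eqref{SP} with the input $w=(y,\int_0^\cdot F_*\dif s)$.
\end{proof}

The input in part (ii) was designed for the equation. The next result shows that typical paths of a fixed Gaussian noise can have the same effect.

\begin{thm}\label{fbm}
Let $Y$ be a real fractional Brownian motion with Hurst index $h\in(0,1)\setminus\{1/2\}$, with its usual filtration. Let $\sO$ and $H\in C_b^\infty$ be given by \eqref{OH} with $q(t,y)=q_0(y)$. There are $f\in C_b^\infty$ and a stopping time $\zeta>0$ a.s.\ such that \eqref{eqY} has two adapted solutions up to $\zeta$, which differ at every time $0<t\le\zeta$. For almost every path of $Y$, the equation has two global solutions.
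\end{thm}

For $h=1/2$, adapted solutions are unique by Theorem \ref{pos}(i).

\begin{proof}
\emph{Step 1: Gaussian averages.} Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1/2$, and put $\phi_0=\phi/\int\phi$. The variables
\[
X_i=-\int\phi'(s-i)Y(s)\dif s,\qquad i=0,1,2,\dots,
\]
form a centred stationary Gaussian sequence. For $i\ne i'$, integration by parts gives
\[
\mE X_iX_{i'}=h(2h-1)\iint\phi(s)\phi(s')\,|s-s'+i-i'|^{2h-2}\dif s\,\dif s'.
\]
Let $\iota$ be the sign of $2h-1$. Gaussian integration by parts shows that
\[
c_1:=\tfrac\iota2\,\mE[X_2\sin X_1]=\tfrac\iota2\,\mE[X_1X_2]\;\mE\cos X_1>0.
\]
Put $c_2=\mE|X_2|$.

For a centred Gaussian vector $Z$ with covariance $\Sigma$ and an independent copy $Z'$, recall the identity
\[
\mathrm{Cov}(\Phi_1(Z),\Phi_2(Z))=\int_0^1\mE\big\langle\Sigma\nabla\Phi_1(Z),\nabla\Phi_2(sZ+\sqrt{1-s^2}\,Z')\big\rangle\dif s.
\]
It holds for locally Lipschitz functions with polynomially bounded gradients. It shows that the sequences $X_{4i+2}\sin X_{4i+1}$ and $|X_{4i+2}|$ have covariances $O(|i-i'|^{2h-2})$. Their averages over $n$ consecutive indices therefore have variance $O(n^{-c})$ for some $c>0$.

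\emph{Step 2: the stages.} Set
\[
c_*=\frac{c_1}{2c_2},\quad\rho=1+\frac{c_*}2,\quad N_j=j,\quad n_j=\Big\lfloor\frac{R_j\ell_j^{-h}}{2c_2}\Big\rfloor,\quad\tau_j=4n_j\ell_j.
\]
For large $j$ we have $\ell_j\le\tau_j\le CR_j\ell_j^{1-h}$. Thus the $\tau_j$ are summable, and $t_j\le C\ell_j^{(1-h)/2}$. Let $M_j$ be the smallest element of $2\pi\mathbb Z-\pi/2$ that exceeds $1/\ell_j$.

Divide $J_j$ into $n_j$ cycles of length $4\ell_j$. On the cycle starting at $t_*$, write $s=(t-t_*)/\ell_j\in[0,4]$ and define
\begin{align*}
b_j&=\ell_j^{-1}\big[M_j\phi_0(s)-\ell_j^{-h}\phi'(s-1)q_0(y)-2M_j\phi_0(s-3)\big],\\
\vartheta_j&=\arcsin\big(\iota\,\phi(s-2)\cos\bar u\big).
\end{align*}
These functions satisfy (B1).

For large $j$, the process $U_j$ rises from $0$ to $M_j$ for $s\in[0,1]$. It stays in $[M_j/2,3M_j/2]$ for $s\in[1,3]$, and it is back at zero at $s=4$. Almost surely, for large $j$, we also have $|Y|\le1/4$ on stage $j$. For $s\in[2,3]$ we then get
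\[
U_j=M_j+X,\qquad\sin\theta_j=\iota\,\phi(s-2)\sin X,
\]
where
\[
X=-\ell_j^{-h}\int\phi'(s-1)Y(t_*+\ell_js)\dif s.
\]
Define $X'$ in the same way with $\phi'(s-2)$. By self-similarity and stationarity of increments, the pairs $(X,X')$ of the successive cycles have the joint law of $(X_{4i+1},X_{4i+2})_{0\le i<n_j}$.

\emph{Step 3: the gain.} In each cycle, $\theta_j$ starts and ends at zero and has variation at most $C$. In particular, $\int\gamma(Y(t_*),\theta_j)\dif\theta_j=0$ over the cycle. By \eqref{gamma}, $\partial_q\gamma=\frac12\cos\theta+O(|q|)$. The increment of $G_j$ over the cycle is therefore
\[
-\frac12\int\big(Y-Y(t_*)\big)\dif(\sin\theta_j)+O(\varepsilon_j)=\frac\iota2\,\ell_j^h\,X'\sin X+O(\varepsilon_j),
\]
where
\[
\varepsilon_j=\sup_{t\le t_j}|Y(t)|\cdot\sup_{t,t'\le t_j,\ |t-t'|\le4\ell_j}|Y(t)-Y(t')|.
\]
The path $Y$ is H\"older of every order below $h$, and $t_j\le C\ell_j^{(1-h)/2}$. Hence $\varepsilon_j=o(\ell_j^h)$ a.s. Within one cycle, $G_j$ varies by at most a constant.

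By Step 1, Chebyshev's inequality and the Borel--Cantelli lemma, the averages of $\frac\iota2X'\sin X$ and of $|X'|$ over stage $j$ converge a.s.\ to $c_1$ and $c_2$. It follows that
\[
G_j(t_j)=(c_*+o(1))R_j,\qquad\sup_t|G_j(t)|\le\big(\tfrac14+o(1)\big)R_j.
\]
Since $(R_{j+1}-R_j)/R_j\to c_*/2$, (B2) holds. Proposition \ref{amp} gives the two adapted solutions, the first of which is global. For each path, Lemma \ref{grr}(a) continues the second beyond $\zeta$.
\end{proof}

Finally we remove the obliqueness. A time-dependent linear change of variables turns oblique reflection into normal reflection in a moving set, as observed in \cite[Example 3.5]{WHY}. Our matrices map $K$ onto itself, so in our case the set does not move.

\begin{thm}\label{normal}
In the following equations the reflection is normal and the integrals are Young integrals.
\begin{itemize}
\item[\rm(i)] There are $T>0$, a real function $y$ that is H\"older of every order below one, and a continuous $\hat F:[0,T]\to\mR^3$ such that
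\[
\dif z+\partial I_K(z)\dif t\ni\hat F(t)\dif t+\tfrac12Sz\,\dif y,\qquad z(0)=0,
\]
has two solutions on $[0,T]$.
\item[\rm(ii)] Let $Y$ be a real fractional Brownian motion with Hurst index $h\in(1/2,1)$. There are $\hat f,\hat g\in C_b^\infty(\mR^7;\mR^7)$ such that
\[
\dif x+\partial I_\sO(x)\dif t\ni\hat f(x)\dif t+\hat g(x)\dif Y,\qquad x(0)=0,
\]
has two adapted solutions up to an a.s.\ positive stopping time $\zeta$, which differ at every time $0<t\le\zeta$.
\end{itemize}
\end{thm}

\begin{proof}
For real $a$, the matrix $e^{aS}$ is a symmetric hyperbolic rotation with $e^{aS}K=K$. Hence $N_K(e^{aS}z)=e^{-aS}N_K(z)$. Let $z$ be a Lipschitz path with
\[
\dot z+e^{-qS}\dot k=F_*,\qquad\dot k\in N_K(z),
\]
where $q$ is H\"older of order greater than $1/2$. By the chain rule for Young integrals, $\hat z=e^{qS/2}z$ satisfies
\[
\dif\hat z+e^{-qS/2}\dot k\,\dif t=e^{qS/2}F_*\dif t+\tfrac12S\hat z\,\dif q,\qquad e^{-qS/2}\dot k\in N_K(\hat z).
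\]

For (i), apply this with $q=y$ to the two solutions of Theorem \ref{sko}(ii), taking $\omega(r)=r\log^2(1/r)$ near zero.

For (ii), apply it with $q=q_0(Y)$ to the two adapted solutions of Theorem \ref{fbm}. The new coefficients are
\[
\hat f=\big(1,0,f_u,f_v,e^{q_0(y)S/2}f_z\big),\qquad\hat g=\big(0,1,0,0,\tfrac12q_0'(y)S\hat z\big).
\]
The $\hat z$-components of both solutions are bounded by a constant. We may therefore cut off the linear term of $\hat g$ outside a large ball in the variable $\hat z$, which makes $\hat g\in C_b^\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A} S. Aida, Reflected rough differential equations, \emph{Stochastic Process. Appl.} 125 (2015).
\bibitem{Ba} R. F. Bass, Two results from Mandelbaum's paper: ``The dynamic complementarity problem'', arXiv:2407.00833.
\bibitem{BB} R. F. Bass and K. Burdzy, Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection, arXiv:2405.06144.
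\bibitem{C} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998).
\bibitem{DI} P. Dupuis and H. Ishii, SDEs with oblique reflection on nonsmooth domains, \emph{Ann. Probab.} 21 (1993).
\bibitem{FS} A. Falkowski and L. S\l omi\'nski, Stochastic differential equations with constraints driven by processes with bounded $p$-variation, \emph{Probab. Math. Statist.} 35 (2015).
\bibitem{G} P. Gassiat, Non-uniqueness for reflected rough differential equations, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021); arXiv:2001.11914.
\bibitem{GRR} A. M. Gassous, A. R\u a\c scanu and E. Rotenstein, Stochastic variational inequalities with oblique subgradients, \emph{Stochastic Process. Appl.} 122 (2012); arXiv:1102.3634.
\bibitem{LS} P.-L. Lions and A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, \emph{Comm. Pure Appl. Math.} 37 (1984).
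\bibitem{R} L. C. G. Rogers, Arbitrage with fractional Brownian motion, \emph{Math. Finance} 7 (1997).
\bibitem{T} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, \emph{Hiroshima Math. J.} 9 (1979).
\bibitem{WHY} H. Wu, J. Hu and C. Yuan, McKean--Vlasov multivalued stochastic differential equations with oblique subgradients and related stochastic control problems, arXiv:2207.11422 (July 2022).
\end{thebibliography}

\end{document}
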